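\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite-time stabilization of multi-dimensional linear hyperbolic systems by static nonlocal boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear symmetrizable hyperbolic systems with constant coefficients and an arbitrary source matrix, in a bounded Lipschitz domain of dimension at least two. Suppose that the domain is strictly convex, or that the steady equations have a non-real characteristic. We prove that some well-posed linear boundary condition makes all $L^2$-solutions vanish after a fixed time if and only if the group velocities are bounded away from zero. The boundary condition is independent of time and involves only the current boundary values. It is nonlocal, acts on the whole boundary, and is well posed in the sense of semigroups. For the linearized 2-D Saint-Venant equations with uniform flow along a rectangular channel, such a condition exists exactly when the Froude number is neither $0$ nor $1$.
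\end{abstract}

\noindent\textbf{Keywords:} Finite-time stabilization, Static boundary feedback, Symmetric hyperbolic systems, Group velocity, 2-D Saint-Venant equations.

\section{Introduction}

The simplest feedback for a hyperbolic system is a boundary condition, that is, a fixed linear relation among the present boundary values. It needs no measurement in the interior and no record of the past. This paper asks when such a feedback can bring every solution to rest in finite time.

In one space dimension there are two main methods. The Lyapunov function method \cite{BC} gives boundary conditions with exponential decay, under restrictions on the source term. The backstepping method \cite{AD,CHO,HDVK} allows any source term and gives finite-time stability, but it uses the whole state or a dynamic observer. Finite-time stability under boundary conditions alone is known for special systems, such as uncoupled ones \cite{KL}.

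Yang and Yong \cite{YY} carried the Lyapunov function method to two dimensions. They obtained exponential decay under the structural stability condition \cite{Y} and a definiteness assumption on the equilibrium block. They pointed out that the one-dimensional methods rest on diagonalization, which is no longer available. They also stressed that there are now far more boundary conditions to choose from. One of their control laws, for instance, drives a sluice gate with values measured along a spillway. It is natural to ask how much this freedom can achieve. Finite-time stability is a severe test: two-dimensional waves leave a wake even in free space, and the source term keeps scattering waves from one family into another.

We give a necessary and sufficient condition for symmetrizable systems with constant coefficients in any dimension $d\ge2$. We need one mild assumption, which holds for every system in a strictly convex domain. It also holds in every bounded Lipschitz domain if the steady equations have a non-real characteristic. Under this assumption, \emph{finite-time stabilization by a boundary condition is possible if and only if the group velocities are bounded away from zero} (Theorem \ref{main}). The same condition characterizes open-loop null controllability. The source matrix and the multiplicities of the characteristics are arbitrary. Boundary conditions are understood in the general sense of Vishik \cite{Vi}: they may couple all points of the boundary, and well-posedness means generation of a semigroup on $L^2$.

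The proof uses a feature that one-dimensional problems lack. The principal part has infinitely many steady solutions which concentrate at a boundary point. Their amplitudes can be read and changed from the boundary almost instantly, so they can serve as memory. We first build a finite-time controller with an internal state. We then move this state into the concentrated solutions, one direction at a time. The main difficulty is that an arbitrarily small error can destroy finite-time stability. We cancel each error exactly, at the price of new internal states, and arrange the iteration so that no internal state is left in the limit.

The closest multi-dimensional results known to us are those of Belhadjoudja \cite{B1,B2}. They give finite-time stabilization by state feedback for scalar equations and for systems with collinear velocities, both of which reduce to families of one-dimensional problems. The works \cite{HT,Ya} give exponential decay under matrix inequalities involving the source. Exact controllability is proved in \cite{LLWY} under a definiteness condition which, for shallow water, requires supercritical flow. Individual solutions that disappear under local dissipative boundary conditions were studied by Majda \cite{M}.

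Two of our ideas have precedents in operator theory. Infinite-dimensional deficiency spaces are used in \cite{ABN} to place prescribed spectra in self-adjoint extensions. Our absorption of a summand by many small rotations is modelled on the techniques of Berg \cite{Be} and Voiculescu \cite{Vo}.

\section{Preliminaries}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. We study the system
\begin{equation}\label{sys}
U_t+\sum_{j=1}^dA_jU_{x_j}=QU,\qquad (t,x)\in[0,\infty)\times\Omega,
\end{equation}
where $U\in\R^N$ and $A_1,\dots,A_d,Q$ are constant real matrices. Write $A(\xi)=\sum_j\xi_jA_j$. Our standing assumptions are the following.
\begin{enumerate}
\item[(i)] There is a symmetric positive definite $A_0$ such that each $A_0A_j$ is symmetric.
\item[(ii)] At least one of the following holds.
\begin{enumerate}
\item[(a)] For some $n,\xi\in\R^d$, the matrix $A(n)$ is invertible and $A(n)^{-1}A(\xi)$ has a non-real eigenvalue.
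\item[(b)] For some $\xi\in\R^d$ with $\det A(\xi)=0$, the function $\xi\cdot x$ attains its maximum over $\overline\Omega$ at only one point.
\end{enumerate}
\end{enumerate}
After replacing $U$ by $A_0^{1/2}U$, we assume from now on that the $A_j$ are symmetric. The eigenvalues $\lambda_1(\xi)\le\dots\le\lambda_N(\xi)$ of $A(\xi)$ are Lipschitz functions, and their gradients are the group velocities. The condition that will decide stabilizability is
\begin{enumerate}
\item[(iii)] There is $c_0>0$ such that $|\nabla\lambda_j(\xi)|\ge c_0$ for all $j$ and almost all $\xi$.
\end{enumerate}

\begin{remark}
Case (ii)(a) is what we mean by a non-real characteristic of the steady equations. Assumption (ii) always holds if $\Omega$ is strictly convex. Indeed, (b) holds if $\det A(\xi)$ has a nonzero real zero, and otherwise (a) holds for any linearly independent $n$ and $\xi$.
\end{remark}

Set $X=L^2(\Omega;\R^N)$ and $\A=\sum_jA_j\partial_{x_j}$. The operator $\cL=Q-\A$ and its formal adjoint $\cL^+=Q^T+\A$ are defined on
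$$\D=\{U\in X:\ \A U\in X\},$$
which carries the graph norm. Green's formula gives each $U\in\D$ a boundary flux $A(\mathbf n)U\in H^{-1/2}(\partial\Omega)$, where $\mathbf n$ is the outward normal. The flux vanishes exactly on $\D_0$, the closure of $C_c^\infty(\Omega)$ in $\D$. (If it vanishes, extend $U$ by zero, localize, translate inwards and mollify.)

As in \cite{EGC,Vi}, a \emph{boundary condition} is a closed subspace $\V$ with
$$\D_0\subset\V\subset\D .$$
Whether $U(t)\in\V$ depends only on the boundary flux at time $t$. The condition is \emph{well posed} if $\cL|_\V$ generates a $C_0$-semigroup $S(t)$ on $X$. Then $S(t)U_0$ is the solution with initial data $U_0$.

\begin{remark}\label{graph}
A well-posed condition assigns the incoming part of the boundary data in terms of the outgoing part. For $\mu>0$, von Neumann's decomposition writes $U\in\D$ as $U^0+\zeta_++\zeta_-$ with $U^0\in\D_0$ and $\A\zeta_\pm=\pm\mu\zeta_\pm$. The components $\zeta_\pm$ depend only on the boundary flux, and the outflow of energy is
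$$2\ip{\A U}{U}=2\mu\big(\|\zeta_+\|^2-\|\zeta_-\|^2\big).$$
If $\V$ is well posed and $\mu$ is large, then $\mu+\A:\V\to X$ is bijective. Hence $\D=\V\oplus\ker(\mu+\A)$, and $\V$ is given by $\zeta_-=K\zeta_+$ with $K$ bounded. Unlike the characteristic variables in \cite{YY}, these $\zeta_\pm$ are not defined pointwise on the boundary.
\end{remark}

We call (\ref{sys}) \emph{null controllable in time $\tau$} if there is a strongly continuous family of bounded operators $E(t)$ on $X$, $0\le t\le\tau$, such that $E(0)=I$, $E(\tau)=0$, and each $E(t)U_0$ solves (\ref{sys}) in the sense of distributions. The control is the boundary flux of this solution. The \emph{adjoint system} is $U_t=\cL^+U$. It satisfies (i)--(iii) whenever (\ref{sys}) does.

We denote by $\LL$ the operator $Q-\A$ on $L^2(\R^d;\R^N)$, which generates a group. Restriction to $\Omega$ is denoted by $R$, so that $R^*$ is extension by zero. Finally, $a\otimes b$ is the operator $z\mapsto\ip zba$.

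The first lemma is the usual obstruction from geometric optics; compare \cite{Ra}.

\begin{lemma}\label{nec}
Assume (i), and let (\ref{sys}) be null controllable in time $\tau$. If the multiplicities of the eigenvalues are constant near $\xi$, then $\Omega$ contains no segment $x+[0,\tau]\nabla\lambda_j(\xi)$. In particular, (iii) holds.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_j(\xi)$ and $v=\nabla\lambda_j(\xi)$, and let $\Pi$ be the eigenprojection. Differentiating $A\Pi=\lambda_j\Pi$ gives $\Pi A_i\Pi=v_i\Pi$. Take $p=\Pi p\ne0$. The functions $V_k=e^{-ik(\xi\cdot x-\lambda t)}E(t)(e^{ik\xi\cdot x}p)$ are bounded in $L^2$ and satisfy
$$(\partial_t+\A-Q)V_k=-ik(A(\xi)-\lambda)V_k,\qquad V_k(0)=p,\quad V_k(\tau)=0 .$$
Let $V$ be a weak limit. Dividing by $k$ gives $V=\Pi V$. Multiplying by $\Pi$ then gives $V_t+v\cdot\nabla V=\Pi QV$ with $V(0)=p$ and $V(\tau)=0$. This is impossible in a tube around a segment as above.

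The multiplicities are locally constant outside a proper algebraic set. So (iii) holds, with $c_0\tau$ the diameter of any ball in $\Omega$.
\end{proof}

Condition (iii) will be used through the thinness of the sets
$$\Gamma(\omega,r)=\{\xi:\ |\lambda_j(\xi)-\omega|\le r\text{ for some }j\}.$$

\begin{lemma}\label{thin}
Assume (i) and (iii), and put $C_*=2N^2d^{3/2}/c_0$. Let $\mathcal C$ be a cube of side $s$ parallel to the axes, and let $h\in L^2$ be supported in such a cube. Then
$$|\Gamma(\omega,r)\cap\mathcal C|\le C_*rs^{d-1},\qquad \int_{\Gamma(\omega,r)}|\hat h|^2\,d\xi\le C_*rs\|h\|^2 .$$
\end{lemma}

\begin{proof}
Up to a null set, $\Gamma(\omega,r)$ is the union of the $dN$ sets
$$\Gamma_{ij}=\{\xi:\ |\lambda_j-\omega|\le r,\ |\partial_i\lambda_j|\ge c_0/\sqrt d\}.$$
Consider a line parallel to the $i$-th axis. For all but finitely many $\mu$, the polynomial $\det(A(\xi)-\mu)$ has at most $N$ zeros on it. By the area formula, the integral of $|\partial_i\lambda_j|$ over the part of the line where $|\lambda_j-\omega|\le r$ is at most $2rN$. So the line meets $\Gamma_{ij}$ in measure at most $2rN\sqrt d/c_0$. This gives the first estimate. The second follows because $\sup_{\xi_i}|\hat h|^2\le s\int|\hat h|^2d\xi_i$ for the unitary Fourier transform.
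\end{proof}

Next we prove the converse of Lemma \ref{nec}. We select a good frequency region, in the manner of \cite{K}, and localize at infinity, in the manner of \cite[Section 10.2]{H}.

\begin{lemma}\label{contr}
Assume (i) and (iii), and let $\Omega$ lie in a ball of radius $\varrho$. Then (\ref{sys}) and its adjoint are null controllable in every time $\tau>8N^2d^2\varrho/c_0$.
\end{lemma}

\begin{proof}
It suffices to treat (\ref{sys}). Centre the ball at the origin and fix $\gamma<c_0/(4N^2d^2)$ with $\gamma\tau>2\varrho$. We claim that the solutions $\varphi(t)=e^{t\LL^*}\varphi(0)$ satisfy
\begin{equation}\label{obs}
\|\varphi(0)\|^2\le C\int_0^\tau\|\varphi(t)\|^2_{L^2(\R^d\setminus\Omega)}dt .
\end{equation}
By the usual duality \cite{Ru}, $R^*U_0$ can then be steered to zero by an $L^2$ source which vanishes in $\Omega$ and depends linearly and boundedly on $U_0$. Restricting the solution to $\Omega$ gives $E(t)U_0$.

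\emph{Step 1: choice of frequencies.} If (\ref{obs}) fails, there are solutions with $\|\varphi_k(0)\|=1$ whose parts $r_k$ outside $\Omega$ have space-time norm at most $1/k$. Let $\nu(\xi)=(1+|\xi|)^{-d-1}$. For a constant $C$ depending only on $d$, there is $\xi_k$ with
$$\int\nu(\xi-\xi_k)\Big(|\hat\varphi_k(0,\xi)|^2+k^2\int_0^\tau|\hat r_k|^2dt\Big)d\xi<C\int_{|\xi-\xi_k|<1}|\hat\varphi_k(0,\xi)|^2d\xi ,$$
as one sees by integrating both sides over $\xi_k$. Let $\psi_k(t,\xi)$ be the multiple of $\hat\varphi_k(t,\xi_k+\xi)$ for which the last integral equals $1$.

Let $\mathcal E$ be the closed subspace of $L^2(\nu\,d\xi)$ formed by the Fourier transforms of distributions supported in $|x|\le\varrho$. By the Paley--Wiener--Schwartz theorem \cite[Section 7.3]{H}, its elements are entire and satisfy
\begin{equation}\label{pw}
|\psi(\zeta)|\le C\|\psi\|_{L^2(\nu)}(1+|\zeta|)^{C}e^{\varrho|\operatorname{Im}\zeta|}.
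\end{equation}
So bounded subsets of $\mathcal E$ are precompact in $L^2_{loc}$.

The ratio $|\psi_k(t,\xi)|/|\psi_k(0,\xi)|$ lies between $e^{-|Q|\tau}$ and $e^{|Q|\tau}$. Thus $\psi_k(t)$ is bounded in $L^2(\nu)$, and its norm on the unit ball is bounded below. Its distance from $\mathcal E$ tends to zero in $L^2(0,\tau)$. Along a subsequence we can therefore choose $t_k\to t_0$ such that $\psi_k(t_k)\to\psi^0\ne0$ in $L^2_{loc}$.

\emph{Step 2: the limit system.} We may assume that orthonormal eigenbases of $A(\xi_k)$ converge, and that all differences of eigenvalues converge in $[-\infty,\infty]$. Choose $j$ such that $\psi^0$ has a nonzero component along the $j$-th limit vector, and set $\omega_k=\lambda_j(\xi_k)$. Let $\Pi_k\to\Pi$ be the spectral projections for the eigenvalues which stay at bounded distance from $\omega_k$. Then $(A(\xi_k)-\omega_k)\Pi_k$ has a limit $D$. The inverse $D_k$ of $A(\xi_k)-\omega_k$ on $\ker\Pi_k$, extended by zero, tends to $0$.

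Let $\psi$ be a weak limit of $\tilde\psi_k=e^{-i\omega_k(t-t_k)}\psi_k$. These functions solve
$$\partial_t\tilde\psi_k=\big(i(A(\xi_k)-\omega_k)+iA(\xi)+Q^T\big)\tilde\psi_k .$$
Multiplying by $D_k$ gives $\psi=\Pi\psi$. Multiplying by $\Pi_k$ shows that $\Pi_k\tilde\psi_k$ is uniformly Lipschitz in $t$ with values in $L^2_{loc}$. Hence
\begin{equation}\label{lim}
\partial_t\psi=(ia(\xi)+q)\psi,\qquad \psi(t_0)=\Pi\psi^0\ne0,
\end{equation}
where $a(\xi)=\Pi A(\xi)\Pi$ and $q=iD+\Pi Q^T\Pi$ act on the range of $\Pi$. Moreover $\psi(t)\in\mathcal E$ for almost all $t$, and so for all $t$ by continuity. In particular (\ref{lim}) holds for complex $\xi$.

Every eigenvalue of $D+a(\xi)$ is a limit of eigenvalues of $A(\xi_k+\xi)-\omega_k$. Indeed, an eigenvector $p$ gives the approximate eigenvectors $(I-D_kA(\xi))\Pi_kp$. By Lemma \ref{thin} and Fatou's lemma, all eigenvalues of $D+a(\xi)$ have modulus at least $s/(2C_*)$ on at least half of the cube $[0,s]^d$. Recall that $\gamma<1/(2C_*\sqrt d)$. Taking $s$ large, we find a unit vector $\eta$ and $\varepsilon>0$ such that
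\begin{equation}\label{gap}
\text{all eigenvalues of }a(\eta)\text{ have modulus greater than }\gamma+\varepsilon .
\end{equation}

\emph{Step 3: uniqueness.} Let $z\in\mathbb C$ and $y=|\operatorname{Im}z|>0$, and put
$$\Psi=\max_{0\le t\le\tau}e^{\gamma y\min(t,\tau-t)}|\psi(t,z\eta)| .$$
Apply Duhamel's formula from $t=0$ to the components on which $e^{itza(\eta)}$ decays, and from $t=\tau$ to the others. This gives
$$\Psi\le|\psi(0,z\eta)|+|\psi(\tau,z\eta)|+\frac{2|q|}{\varepsilon y}\Psi .$$
For large $y$, it follows from (\ref{pw}) that
$$|\psi(\tau/2,z\eta)|\le C(1+|z|)^Ce^{(\varrho-\gamma\tau/2)y}.$$
For bounded $y$ the same bound follows from (\ref{pw}) alone. So $\psi(\tau/2,z\eta)$ is a polynomial in $z$ which tends to zero along the imaginary axis, and it vanishes. Since (\ref{gap}) persists for nearby $\eta$, the entire function $\psi(\tau/2,\cdot)$ is zero. This contradicts (\ref{lim}).
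\end{proof}

The last lemma of this section provides the steady solutions which will serve as memory.

\begin{lemma}\label{modes}
Under (i)--(iii), there are unit vectors $m_k\in X$ such that $\A m_k=0$ in $\Omega$, $m_k\rightharpoonup0$, and
\begin{equation}\label{fast}
\Big\|\int_0^T\big(e^{-t\LL}R^*Bm_k\big)\otimes z(t)\,dt\Big\|\longrightarrow0
\end{equation}
for every $T>0$, every constant matrix $B$ and every continuous function $z$ with values in a Hilbert space. The same holds with $\LL^*$ in place of $\LL$.
\end{lemma}

\begin{proof}
We first find unit solutions of $\A m_k=0$ whose $L^2$ mass concentrates at one point. In case (ii)(b), take $0\ne p\in\ker A(\xi)$. Multiply $p$ by the indicator function of $\{x\in\Omega:\xi\cdot x>\max_{\overline\Omega}\xi\cdot x-1/k\}$ and normalize.

In case (ii)(a), we may assume that $|n|=1$ and $\xi\perp n$, and that $0\in\partial\Omega$ and $\Omega\subset\{n\cdot x>0\}$. The real matrix $A(n)^{-1}A(\xi)$ has an eigenvalue with negative imaginary part. For $\eta\in n^\perp$ near $\xi$, consider the spectral subspace of $A(n)^{-1}A(\eta)$ for the eigenvalues close to it. Let $p(\eta)\not\equiv0$ be a continuous section of these subspaces, supported near $\xi$. The function
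$$m(x)=\int_{n^\perp}e^{i\eta\cdot x}\exp\big(-i(n\cdot x)A(n)^{-1}A(\eta)\big)p(\eta)\,d\eta$$
is analytic, nonzero and square integrable on $\{n\cdot x>0\}$, and $\A m=0$. Replace it by a nonzero real or imaginary part. Since $\Omega$ contains a truncated cone with vertex $0$, the norm of $k^{d/2}m(kx)$ in $X$ is bounded below. We normalize these functions to get $m_k$.

In both cases concentration gives $m_k\rightharpoonup0$. Put $h_k=R^*Bm_k$ and $u_k=(1+\A)^{-1}h_k$ on $\R^d$. The symbol of $(1+\A)^{-1}$ has norm at most $1$, and at most $1/r$ outside $\Gamma(0,r)$. Lemma \ref{thin} gives
$$\limsup_k\|u_k\|^2\le|B|^2(r^{-2}+C_*rs)\qquad\text{for all }r,s>0 .$$
Hence $u_k\to0$. Since $h_k=(1+Q)u_k-\LL u_k$, integration by parts proves (\ref{fast}) for $z\in C^1$. The general case follows by uniform approximation. For $\LL^*$, use $1-\A$ instead of $1+\A$.
\end{proof}

\section{Main results}

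We can now state the criterion.

\begin{theorem}\label{main}
Assume (i) and (ii), and let $Q$ be arbitrary. The following statements are equivalent.
\begin{enumerate}
\item[(1)] There are a well-posed boundary condition and a time $T$ such that $S(t)U_0=0$ for all $t\ge T$ and all $U_0\in L^2(\Omega)$.
\item[(2)] The system (\ref{sys}) is null controllable in some time.
\item[(3)] Condition (iii) holds.
\end{enumerate}
If (\ref{sys}) and its adjoint are null controllable in times $\tau$ and $\tau'$, then (1) holds for every $T>\tau+\tau'$. In particular, if (iii) holds and $\Omega$ lies in a ball of radius $\varrho$, one can take any $T>16N^2d^2\varrho/c_0$, independently of $Q$.
\end{theorem}

Taking $E(t)=S(t)$ shows that (1) implies (2), and (2) implies (3) by Lemma \ref{nec}. Neither step uses (ii). In view of Lemma \ref{contr}, it remains to prove (1) for $T>\tau+\tau'$. For the rest of this section we fix $T>T_0>\tau+\tau'$, and we take $m_k$ from Lemma \ref{modes}.

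We shall work with triples $(G,P,J)$. Here $G$ generates a $C_0$-semigroup on a real separable Hilbert space $Z$, and $P:Z\to X$ and $J:X\to Z$ are bounded. The triple has \emph{defects} $(F,F')$ if $F$ and $F'$ are bounded operators such that
\begin{equation}\label{def}
\begin{aligned}
&P\,D(G)\subset\D, &&\cL P-PG=F\ \text{ on }D(G),\\
&J\,C_c^\infty(\Omega)\subset D(G),\quad &&GJ-J\cL=F'\ \text{ on }C_c^\infty(\Omega).
\end{aligned}
\end{equation}
By transposition, this holds if and only if the \emph{dual} triple $(G^*,J^*,P^*)$ has defects $(-F'^*,-F^*)$ for the adjoint system.

A \emph{model} is a triple with zero defects. For example, $(\LL,R,R^*)$ is a model. A model remains one when $P$ and $J$ are multiplied by scalars. Two models can be added on the direct sum of their spaces, and the products $PJ$ are then added.

A model with $PJ=I$ describes the system together with a dynamic boundary controller, whose internal states form $\ker P$. Our aim is a model with $e^{TG}=0$ and $P=J^{-1}$. We reach it through four lemmas. The first cuts off a model in time without changing $PJ$. It uses a predictor of the kind introduced in \cite{A}.

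\begin{lemma}\label{cut}
There is a constant $C_0$ with the following property. If $(G_0,P_0,J_0)$ is a model with $\|e^{tG_0}\|\le e^{(|Q|+1)t}$, then there is a model $(G,P,J)$ with $PJ=P_0J_0$ and
$$e^{T_0G}=0,\qquad\|e^{tG}\|\le C_0,\qquad\|P\|\le C_0\|P_0\|,\qquad\|J\|\le C_0\|J_0\| .$$
\end{lemma}

\begin{proof}
By scaling, assume $\|P_0\|=\|J_0\|=1$. Let $\epsilon=T_0-\tau-\tau'$, and fix $\rho\in C_c^\infty(0,\epsilon)$ with $\int\rho^2=1$. On $Z_1=L^2(0,\epsilon;Z_0)$, with functions extended by zero, define
$$(e^{tG_1}z)(\theta)=e^{tG_0}z(\theta+t),\qquad P_1z=\int_0^\epsilon\rho\,P_0z\,d\theta,\qquad J_1x=\rho\,J_0x .$$
Then $e^{\epsilon G_1}=0$ and $P_1J_1=P_0J_0$. The defects are $Fz=\int\rho'P_0z\,d\theta$ and $F'x=\rho'J_0x$. Since $\int\rho\rho'=0$, we have $FJ_1=0$ and $P_1F'=0$.

To remove $F$, we feed it into a delay line. On $Z_1\oplus L^2(0,\tau;X)$ let
$$G_2(z,h)=(G_1z,-h'),\qquad D(G_2)=\{z\in D(G_1),\ h\in H^1,\ h(0)=Fz\},$$
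$$P_2(z,h)=P_1z+\int_0^\tau E(\theta)h(\theta)\,d\theta,\qquad J_2x=(J_1x,0).$$
Solving the transport equation shows that $G_2$ generates a semigroup with $e^{(\epsilon+\tau)G_2}=0$. Also $P_2J_2=P_0J_0$. The properties of $E$ give
$$\cL\int_0^\tau Eh\,d\theta=-h(0)-\int_0^\tau Eh'\,d\theta\qquad(h\in H^1),$$
so that $\cL P_2=P_2G_2$ on $D(G_2)$. Because $FJ_1=0$, the operator $J_2$ maps $C_c^\infty(\Omega)$ into $D(G_2)$. The new triple thus has defects $(0,F_2')$ with $F_2'x=(F'x,0)$, and $P_2F_2'=0$.

Its dual has defects $(-F_2'^*,0)$, and $F_2'^*P_2^*=0$. We apply the same delay-line construction to the dual, using the null controls of the adjoint system, and then dualize again. The result is a model whose semigroup vanishes at time $\epsilon+\tau+\tau'=T_0$. All norms are bounded in terms of $\rho$, $|Q|$, $T_0$ and the two families of null controls.
\end{proof}

Applied to $(\LL,R,R^*)$, the lemma gives a model $(G_b,P_b,J_b)$ on a space $Z_b$, with $P_bJ_b=I$ and $e^{T_0G_b}=0$. We use it to pass through a prescribed state.

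\begin{lemma}\label{through}
There is a constant $M\ge\max(1,C_0)$ with the following property, both for (\ref{sys}) and for its adjoint. Let $x\in\D$ and $0<\delta<T-T_0$ satisfy $\|x\|+\delta\|\cL x\|\le1$. Then there are a model $(G,P,0)$ and a unit vector $w\in D(G)$ such that
$$Pw=x,\qquad e^{TG}=0,\qquad\|e^{tG}\|\le M,\qquad\|P\|\le M .$$
\end{lemma}

\begin{proof}
Fix a unit vector $\rho\in L^2(0,1)$ which is smooth and compactly supported. For $a\in L^2(0,1)$ put $Fa=\ip a\rho\cL x+\delta^{-1}\ip a{\rho'}x$. On $L^2(0,1)\oplus Z_b$ define
$$G(a,z)=(\delta^{-1}a',\ G_bz+J_bFa),\qquad P(a,z)=\ip a\rho x+P_bz,$$
with the condition $a(1)=0$ in $D(G)$. Since $P_bJ_b=I$, we have $\cL P=PG$. The first component vanishes after time $\delta$, and $\|F\|\le C/\delta$. So the semigroup is bounded independently of $\delta$ and vanishes at time $\delta+T_0$. Take $w=(\rho,0)$. For the adjoint system, use the dual of $(G_b,P_b,J_b)$.
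\end{proof}

We call a model a \emph{closed loop} if
$$PJ=I,\qquad e^{TG}=0,\qquad\sup_t\|e^{tG}\|\le M .$$
An \emph{enlargement} of it is any closed loop whose generator has the form $G\oplus G'$ on a space $Z\oplus Z'$. To compare the two, we extend $P$, $J$ and the vectors of $Z$ by zero. The next lemma is the central step. It couples internal states to a steady solution $m_k$, while all three properties are kept exactly.

\begin{lemma}\label{key}
Let $(G,P,J)$ be a closed loop, and let $f,g\in Z$ satisfy
\begin{equation}\label{fg}
J^*f=0,\qquad Pg=0,\qquad\ip gf=0 .
\end{equation}
For each $\varepsilon>0$ and all sufficiently large $k$, there is an enlargement $(\tilde G,\tilde P,\tilde J)$ with
$$\|\tilde P-P-m_k\otimes f\|+\|\tilde J-J-g\otimes m_k\|\le\varepsilon .$$
\end{lemma}

\begin{proof}
\emph{Step 1: regularization.} We show that, in addition to (\ref{fg}), we may assume
\begin{equation}\label{reg}
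g\in D(G),\qquad f\in D(G^*),\qquad\ip{Gg}f=0 .
\end{equation}
Let $\eta>0$, and set
$$g_\delta=\frac1\delta\int_0^\delta e^{tG}g\,dt\in D(G),\qquad f_\delta=\frac1\delta\int_0^\delta e^{tG^*}f\,dt\in D(G^*).$$
The vector $x=Pg_\delta$ satisfies $x=P(g_\delta-g)$ and $\delta\cL x=P(e^{\delta G}g-g)$. We take $\delta$ so small that $\|x\|+\delta\|\cL x\|\le\eta^2$, and that the corresponding bound holds for $J^*f_\delta$ and $\cL^+$. We also require $\|g_\delta-g\|+\|f_\delta-f\|\le\eta$ and $|\ip{g_\delta}{f_\delta}|\le\eta^2$.

Lemma \ref{through} gives a model $(G_1,P_1,0)$ and a unit vector $w_1\in D(G_1)$ with $P_1w_1=\eta^{-2}Pg_\delta$. Its adjoint version gives a model $(G_2,0,J_2)$ and a unit vector $w_2\in D(G_2^*)$ with $J_2^*w_2=\eta^{-2}J^*f_\delta$. Let $G_3=d/d\theta$ generate the left shift on $L^2(0,T)$. We add the models
$$(G_1,\eta P_1,0),\qquad(G_2,0,\eta J_2),\qquad(G_3,0,0)$$
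to $(G,P,J)$. The sum is a closed loop.

Put $a=\ip{g_\delta}{f_\delta}$ and $b=\ip{Gg_\delta}{f_\delta}$. Choose $\rho\in C_c^\infty(0,T)$ with $\|\rho\|=\eta$ and $\|\rho'\|\ge|b|/\eta$. Since $\ip\rho{\rho'}=0$, the vectors
$$(g_\delta,\,-\eta w_1,\,0,\,\rho),\qquad\Big(f_\delta,\,0,\,-\eta w_2,\,-\frac{a\rho}{\|\rho\|^2}-\frac{b\rho'}{\|\rho'\|^2}\Big)$$
satisfy (\ref{fg}) and (\ref{reg}) in the enlarged loop. We have changed $P$, $J$, $f$ and $g$ by $O(\eta)$, independently of $k$. So it suffices to prove the lemma under (\ref{reg}).

\emph{Step 2: removal of the defects.} Write $m=m_k$, and set $\hat P=P+m\otimes f$ and $\hat J=J+g\otimes m$. By (\ref{fg}), $\hat P\hat J=I$. Since $\A m=0$, the triple $(G,\hat P,\hat J)$ has defects
$$F=Qm\otimes f-m\otimes G^*f,\qquad F'=Gg\otimes m-g\otimes Q^Tm .$$
We have $PGg=\cL Pg=0$ and $J^*G^*f=\cL^+J^*f=0$. Together with (\ref{fg}) and (\ref{reg}), this gives
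\begin{equation}\label{zero}
F\hat J=0,\qquad\hat PF'=0 .
\end{equation}
Define
$$Y=\int_0^Te^{-t\LL}R^*Fe^{tG}\,dt,\qquad Y'=\int_0^Te^{tG}F'Re^{-t\LL}\,dt .$$
Differentiate the integrands weakly and use $e^{TG}=0$. This shows that $YD(G)\subset D(\LL)$ and $Y'D(\LL)\subset D(G)$, and that
\begin{equation}\label{syl}
\LL Y-YG=R^*F,\qquad GY'-Y'\LL=-F'R .
\end{equation}
Hence $(G,\bar P,\bar J)$ is a model, where $\bar P=\hat P-RY$ and $\bar J=\hat J+Y'R^*$.

Both $Y$ and $Y'^*$ are sums of two integrals of the kind treated in Lemma \ref{modes}. Therefore $\|Y\|+\|Y'\|\to0$ as $k\to\infty$, while $\hat P$, $\hat J$ and $F'$ stay bounded.

\emph{Step 3: restoration of the identity.} The product is now
$$\bar P\bar J=I-RY\hat J+\bar PY'R^* .$$
We show that the error comes from a small model. For $\sigma>0$ define, on two copies of $L^2(\R^d;\R^N)$,
$$G_0=\begin{pmatrix}\LL&\sigma^{-2}YF'R\\0&\LL\end{pmatrix},\quad
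P_0=\begin{pmatrix}\sigma R&\sigma^{-1}\bar PY'\end{pmatrix},\quad
J_0=\begin{pmatrix}-\sigma^{-1}Y\hat J\\ \sigma R^*\end{pmatrix}.$$
Then $P_0J_0=\bar P\bar J-I$. From (\ref{zero}) and (\ref{syl}) we obtain
\begin{align*}
\cL\bar PY'&=\bar PGY'=\bar PY'\LL+RYF'R&&\text{on }D(\LL),\\
\LL Y\hat J&=YG\hat J=Y\hat J\cL+YF'&&\text{on }C_c^\infty(\Omega).
\end{align*}
These identities say that $(G_0,P_0,J_0)$ is a model.

Fix $\sigma$ and let $k$ be large. Then $\|\sigma^{-2}YF'R\|\le1$ and $\|P_0\|,\|J_0\|\le2\sigma$. Lemma \ref{cut} gives a model $(G',P',J')$ with $P'J'=\bar P\bar J-I$ and $\|P'\|,\|J'\|\le2C_0\sigma$. The sum of $(G,\bar P,\bar J)$ and $(G',-P',J')$ is a closed loop. It satisfies the required estimate if we first choose $\sigma$ small and then $k$ large.
\end{proof}

We shall apply Lemma \ref{key} infinitely often, so the norms must be kept under control. A \emph{frame} of a closed loop is an isomorphism $\Phi:Z\to X\oplus\mathcal M$, with $\mathcal M$ an infinite-dimensional Hilbert space, such that $P$ is the $X$-component of $\Phi$ and $J=\Phi^{-1}|_X$. Put
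$$\kappa(\Phi)=\max(\|\Phi\|,\|\Phi^{-1}\|).$$
This number bounds $\|P\|$ and $\|J\|$. When a summand $Z'$ is added to $Z$, we add it to $\mathcal M$ as well, and extend isomorphisms by the identity on it.

\begin{lemma}\label{exch}
Consider a closed loop with a frame $\Phi$, a vector $z\in Z$, a finite set $\mathcal F\subset X$ and $\varepsilon>0$. There is an enlargement with a frame $\tilde\Phi$ such that
$$\kappa(\tilde\Phi)<\kappa(\Phi)+\varepsilon,\qquad\operatorname{dist}(z,\tilde JX)<\varepsilon,\qquad\|\tilde Jx-Jx\|<\varepsilon\quad(x\in\mathcal F).$$
\end{lemma}

\begin{proof}
Write $\Phi z=Pz+ce$, with $e$ a unit vector of $\mathcal M$. Fix $\alpha\in(0,\pi/2)$ and an integer $n$, and complete $e$ to an orthonormal family $e,e_1,\dots,e_n$ in $\mathcal M$.

Given a unit vector $u_i\in X$, define operators $O_i$ and $B_i$ on $X\oplus\mathcal M$. In the planes with bases $(u_i,e)$ and $(u_i,e_i)$, respectively, their matrices are
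$$O_i=\begin{pmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{pmatrix},\qquad
B_i=\frac1{\cos\alpha}\begin{pmatrix}1&\sin\alpha\\ \sin\alpha&1\end{pmatrix},$$
and they are the identity on the orthogonal complements. Then $O_i$ is orthogonal, and $\|B_i^{\pm1}\|=\beta:=(1+\sin\alpha)/\cos\alpha$. Let $\Theta_i=O_iB_i$, and let $\operatorname{pr}$ be the projection onto $X$. Direct computation gives
\begin{equation}\label{theta}
\begin{aligned}
\operatorname{pr}\Theta_i&=\operatorname{pr}+\sin\alpha\ u_i\otimes(e+e_i),\\
\Theta_i^{-1}|_X&=I+\sin\alpha\ (e-e_i)\otimes u_i .
\end{aligned}
\end{equation}

Let $\eta>0$. Starting from $\Phi_0=\Phi$, we construct successive enlargements with frames $\Phi_1,\dots,\Phi_n$. At step $i$ put
$$f=\sin\alpha\ \Phi_{i-1}^*(e+e_i),\qquad g=\sin\alpha\ \Phi_{i-1}^{-1}(e-e_i).$$
These vectors satisfy (\ref{fg}) and do not depend on $u_i$. By (\ref{theta}), the $X$-component of $\Theta_i\Phi_{i-1}$ is $\hat P=P_{i-1}+u_i\otimes f$, and its inverse restricts on $X$ to $\hat J=J_{i-1}+g\otimes u_i$.

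Take $u_i=m_k$ with $k$ large. Since $m_k\rightharpoonup0$, we can ensure that
$$|\ip{u_i}x|\le\eta\qquad\text{for }x\in\mathcal F\cup\{Pz,u_1,\dots,u_{i-1}\}.$$
Lemma \ref{key} gives an enlargement $(G_i,P_i,J_i)$ with $P_i$ and $J_i$ as close as we wish to $\hat P$ and $\hat J$. The operator
$$V_i=\hat JP_i+(I-\hat J\hat P)(I-J_iP_i)$$
satisfies $\hat PV_i=P_i$ and $V_iJ_i=\hat J$. It equals $I$ when $(P_i,J_i)=(\hat P,\hat J)$, so we can arrange $\|V_i-I\|\le\eta$. Thus $\Phi_i=\Theta_i\Phi_{i-1}V_i$ is a frame of the enlargement.

In the rest of the proof, $O(\eta)$ has a constant depending only on $\alpha$, $n$, $\Phi$, $z$ and $\mathcal F$. For $i\ne j$, the plane of $B_i$ is orthogonal, up to $\eta$, to the planes of $O_j$ and $B_j$. Therefore
$$\Phi_n=(O_n\cdots O_1)(B_n\cdots B_1)\Phi+O(\eta),\qquad\|(B_n\cdots B_1)^{\pm1}\|\le\beta+O(\eta).$$
It follows that $\kappa(\Phi_n)\le\beta\kappa(\Phi)+O(\eta)$. Note that the factor $\beta$ does not depend on $n$.

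Each $O_i$ and $B_i$ fixes $Pz$ and the vectors of $\mathcal F$ up to $O(\eta)$. Hence $J_nx=Jx+O(\eta)$ for $x\in\mathcal F$. Moreover $B_ie=e$, and the $\mathcal M$-component of $O_n\cdots O_1e$ is $(\cos\alpha)^ne+O(\eta)$. Since $z-J_nP_nz$ is the image under $\Phi_n^{-1}$ of the $\mathcal M$-component of $\Phi_nz$, we get
$$\|z-J_nP_nz\|\le\beta\kappa(\Phi)|c|(\cos\alpha)^n+O(\eta).$$
The lemma follows by choosing first $\alpha$ small, then $n$ large, and finally $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Start with the closed loop $(G_b,P_b,J_b)$. After adding a left shift with $P=J=0$, we may assume that $\ker P$ is infinite-dimensional. Then $z\mapsto(Pz,z-JPz)$ is a frame.

We apply Lemma \ref{exch} repeatedly, with $\varepsilon=2^{-n}$ at stage $n$. This gives closed loops $(G_n,P_n,J_n)$ on increasing spaces $Z_n$, with $\|P_n\|,\|J_n\|\le\kappa$ for a fixed $\kappa$. At stage $n$ we treat a vector $z_n\in Z_n$ and obtain $x_n\in X$ with
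$$\|J_{n+1}x_n-z_n\|<2^{-n}.$$
We choose a countable dense subset of each $Z_n$ when that space is created. By a diagonal enumeration, each of its elements is treated at infinitely many later stages. The set $\mathcal F$ at stage $n$ consists of $x_1,\dots,x_{n-1}$ and the first $n$ terms of a fixed dense sequence in $X$.

Let $Z$ be the completion of $\bigcup_nZ_n$, and let $G$ be the direct sum of all the generators that have been added, including the first. Their semigroups are bounded by $M$ and vanish at time $T$. So $G$ generates a $C_0$-semigroup with $e^{TG}=0$. Each $(G,P_n,J_n)$ is a model.

By the choice of the sets $\mathcal F$, the operators $J_n$ converge strongly to an operator $J$, and $\|Jx_n-z_n\|\le2^{1-n}$. Thus $J$ has dense range. From $P_nJ_n=I$ we get $\|x\|\le\kappa\|Jx\|$, so $J$ is an isomorphism. Since
$$P_nJx-x=P_n(J-J_n)x\longrightarrow0,$$
the operators $P_n$ converge strongly to $P=J^{-1}$. The operators $\cL$ and $G$ are closed, so (\ref{def}) passes to the limit and $(G,P,J)$ is a model.

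Finally, set $\V=P\,D(G)$. The first line of (\ref{def}) shows that $\V\subset\D$ and $\cL|_\V=PGP^{-1}$. This operator is closed, so $\V$ is closed in $\D$. The second line of (\ref{def}) shows that $\V$ contains $C_c^\infty(\Omega)$, and hence $\D_0$. Therefore $\V$ is a well-posed boundary condition, and its semigroup $S(t)=Pe^{tG}P^{-1}$ vanishes for $t\ge T$.
\end{proof}

\begin{remark}
The theorem covers the wave system with $A_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, $A_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and any $Q$, in every bounded Lipschitz domain of the plane. Here (ii)(a) holds and $c_0=1$. So the failure of Huygens' principle is no obstruction. In particular, this elliptic operator $\cL$ has a boundary realization with empty spectrum.
\end{remark}

\section{Applications to the Saint-Venant equations}

We return to the channel $\Omega=(0,L)\times(0,1)$ of \cite{YY}, now with control on all four sides. Consider a steady flow of depth $H^*>0$ and velocity $(W^*,0)$ with $W^*\ge0$, and put $c=\sqrt{gH^*}$. Let $\tilde h$ be the deviation of the depth multiplied by $\sqrt{g/H^*}$, and let $(w,v)$ be the deviation of the velocity. The linearized equations for $U=(\tilde h,w,v)^T$ have the form (\ref{sys}) with
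$$A_1=\begin{pmatrix}W^*&c&0\\c&W^*&0\\0&0&W^*\end{pmatrix},\quad
A_2=\begin{pmatrix}0&0&c\\0&0&0\\c&0&0\end{pmatrix},\quad
Q=\begin{pmatrix}0&0&0\\0&-k&l\\0&-l&-k\end{pmatrix}.$$
The drag coefficient $k$ and the Coriolis coefficient $l$ may be any real numbers.

\begin{theorem}
For this system, a well-posed boundary condition with finite-time extinction exists if and only if the Froude number $W^*/c$ is neither $0$ nor $1$. In that case, put $c_0=\min(W^*,|c-W^*|)$. Every time $T>2\sqrt{L^2+1}/c_0$ can be achieved, and no time $T<L/c_0$ can.
\end{theorem}

\begin{proof}
The eigenvalues of $A(\xi)$ are $W^*\xi_1$ and $W^*\xi_1\pm c|\xi|$, and they are simple for $\xi\ne0$. The group velocities are $(W^*,0)$ and $(W^*,0)\pm c\,\xi/|\xi|$. Their smallest length is $c_0$, and it is attained by a vector along the channel. Lemma \ref{nec} shows that extinction at time $T$ requires $c_0T\ge L$. This proves both negative statements.

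Now let $c_0>0$. We have
$$\det A(\xi)=W^*\xi_1\big((W^*)^2\xi_1^2-c^2\xi_1^2-c^2\xi_2^2\big).$$
If $W^*<c$, then $A_1^{-1}A_2$ has the eigenvalues $\pm ic/\sqrt{c^2-(W^*)^2}$, so (ii)(a) holds. If $W^*>c$, the determinant vanishes at $\xi=(c,\sqrt{(W^*)^2-c^2})$, and $\xi\cdot x$ is maximal only at the corner $(L,1)$. So (ii)(b) holds. In both cases Theorem \ref{main} applies.

To estimate the time, note that the proof of Lemma \ref{contr} uses the upper bound on $\gamma$ only to obtain (\ref{gap}). Here (\ref{gap}) holds for every $\gamma<c_0$. Indeed, if $\xi_k$ is bounded, then $a=A$ and we take $\eta=(1,0)$. If $|\xi_k|\to\infty$, then $\Pi$ has rank one and $a(\eta)$ is the scalar product of $\eta$ with a group velocity; we take $\eta$ along that velocity. Hence the system and its adjoint are null controllable in every time greater than $2\varrho/c_0=\sqrt{L^2+1}/c_0$.
\end{proof}

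In the subcritical regime considered in \cite{YY}, the solutions $m_k$ have a simple meaning. They are steady potential flows,
$$(w,v)=\nabla\phi,\qquad\tilde h=-\frac{W^*}{c}\phi_x,\qquad\Big(1-\frac{(W^*)^2}{c^2}\Big)\phi_{xx}+\phi_{yy}=0,$$
concentrated near a point of one gate. The information which an observer would have to keep is thus stored in the water itself.

\section{Concluding remarks}

For symmetrizable systems with constant coefficients that satisfy (ii), a static boundary condition can achieve finite-time extinction whenever open-loop control can. The criterion involves only the group velocities. No dissipative structure of the source is needed.

The boundary condition is obtained by a limiting process, and it is nonlocal and acts on the whole boundary. We have not proved that the solutions have square-integrable boundary values, or that the condition tolerates noise or delays. Three questions remain open here. The first is whether the time $\tau+\tau'$ can be reduced. The second is what happens when (ii) fails. The third is to find the corresponding criterion when part of the boundary is a solid wall.

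\end{document}
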